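# Optimal Guarantees for Distributionally Robust Survival Analysis, With or Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) encourages fairness in survival models by minimizing a worst-case loss over large subpopulations. Losses such as those of Cox and DeepHit couple different data points, so standard DRO theory does not cover them. Hu and Chen (2024) proved a finite-sample guarantee for a sample splitting version of the DRO loss, assuming compact inputs, discrete time, and a loss that is Lipschitz in the input. They left the version without splitting unjustified. We prove a guarantee that needs none of these three assumptions and holds with or without splitting. It is dimension-free, and it is linear rather than quadratic in the DRO constant $C_\alpha$. At fixed confidence, the error is $O(C_\alpha/\sqrt n)$ for DeepHit and $O(C_\alpha\log n/\sqrt n)$ for Cox models. A lower bound for all estimators shows that these rates are minimax optimal over the corresponding classes of losses. For Cox models, we also identify the large-sample limit of the centered DRO loss, which has a phase transition. If events have probability above $C_\alpha^{-2}$, the factor $\log n$ disappears. Otherwise, the limit is a multiple of the ordinary Cox objective.

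## 1 Introduction

Predictions of the time until an event, such as death or relapse, inform decisions about individuals. A model that is accurate on average can still serve some groups poorly, and we may not know these groups in advance. DRO addresses this by controlling the average loss of all sufficiently large subpopulations at once (Hashimoto et al., 2018; Duchi and Namkoong, 2021).

Hu and Chen (2022, 2024) brought this idea to survival analysis, where one point's loss typically involves other points. Their *heuristic approach* feeds the coupled losses directly into the DRO objective. Their *sample splitting approach* compares one half of the data against the other. Their main theorem bounds the distance between the split loss and a population risk. For the heuristic approach, they report good empirical performance and note that they have no justification for it.

Our main contribution is a sharp guarantee that covers both approaches and uses the same population risk. The table compares the two results at fixed confidence. Here $n$ is the sample size, $C_\alpha$ measures the size of the DRO uncertainty set, the earlier rates are for inputs in the unit ball of $\mathbb R^d$, and other constants are suppressed.

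| | Hu and Chen (2024) | This paper |
|---|---|---|
| Sample splitting | required | optional |
| Inputs | compact set, Lipschitz loss | arbitrary |
| Observed times | finite grid, masses bounded below | arbitrary |
| Cox | $C_\alpha^2\sqrt d\,(\log n)^{3/2}/\sqrt n$ | $C_\alpha\log n/\sqrt n$ |
| DeepHit | $C_\alpha^2\sqrt{d\log n/n}$ | $C_\alpha/\sqrt n$ |

There are two technical challenges. First, without splitting, the errors in the individual losses are dependent. We bound their effect by averages that can be controlled from the marginal law of each error. Second, in continuous time, late events have small risk sets and hence noisy Cox losses. We show that the worst-case distribution cannot concentrate on these points, because their losses are also small.

**Related work on robust survival analysis.** To our knowledge, the theorem of Hu and Chen (2024) is the best existing guarantee for their coupled loss. Later work studies different objectives. Jin et al. (2025) give finite-sample guarantees for a Wasserstein version of the Cox model. Rahman and Purushotham (2025) use DRO in federated survival analysis. Kim et al. (2026) reweight the risk sets themselves, allow for outliers, and analyze an optimization algorithm. Non-asymptotic analyses of the ordinary Cox loss commonly assume that the at-risk probability is bounded below (e.g., Kong and Nan, 2014), which we do not.

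For losses without coupling, the $n^{-1/2}$ rate for $\chi^2$ DRO is known up to logarithms, with two-point lower bounds (Duchi and Namkoong, 2021; Li, 2026). Levy et al. (2020) bound the bias by $O(C_\alpha\sqrt{\log n/n})$, which is already linear in $C_\alpha$. These results require independent individual losses. What is new here is the treatment of the coupling.

**Outline.** Section 2 gives background. Section 3 presents the guarantee and the lower bound. Section 4 identifies the limit for Cox models, and Section 5 lists open questions. The theorems are proved in the appendices.

## 2 Background

We write $[n]=\{1,\dots,n\}$, $u\vee v=\max\{u,v\}$, $u\wedge v=\min\{u,v\}$, and $[u]_+=u\vee0$. All functions and relations are measurable.

### 2.1 Survival Analysis Setup

The data $Z_i=(X_i,Y_i,\Delta_i)$, $i\in[n]$, are i.i.d. from a distribution $\mathbb P$. The input $X_i$ lies in any measurable space, $Y_i\ge0$ is the observed time, and $\Delta_i$ is 1 for an event and 0 for censoring. We write $z=(x,y,\delta)$ for a generic point, $Z$ and $Z'$ for independent draws from $\mathbb P$, and $p=\mathbb P(\Delta=1)$. We assume nothing about the censoring mechanism.

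### 2.2 Distributionally Robust Optimization (DRO)

For a subpopulation threshold $\alpha\in(0,1)$, let $C=C_\alpha=\sqrt{2(1/\alpha-1)^2+1}$. We only use that $C>1$. For a distribution $\mathbb Q$ and $u\in L^2(\mathbb Q)$, define
$$\rho_{\mathbb Q}(u)=\inf_{\eta\in\mathbb R}\big\{C\,\|[u-\eta]_+\|_{L^2(\mathbb Q)}+\eta\big\}.$$

**Proposition 1** (Duchi and Namkoong, 2021, Lemma 1). *We have $\rho_{\mathbb Q}(u)=\sup_{w\in\mathcal W(\mathbb Q)}\mathbb E_{\mathbb Q}[wu]$, where*
$$\mathcal W(\mathbb Q)=\{w\ge0:\ \mathbb E_{\mathbb Q}w=1,\ \mathbb E_{\mathbb Q}w^2\le C^2\}.$$

Thus $\rho_{\mathbb Q}$ is monotone, commutes with adding constants, and satisfies
$$|\rho_{\mathbb Q}(u)-\rho_{\mathbb Q}(v)|\le\min\{C\|u-v\|_2,\ \|u-v\|_\infty\}.\tag{1}$$
Any mixture component of $\mathbb Q$ with probability at least $C^{-2}$ has its density in $\mathcal W(\mathbb Q)$, so its mean loss is at most $\rho_{\mathbb Q}(u)$.

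### 2.3 Coupled Survival Losses

We use the loss class of Hu and Chen (2024), with more freedom in which points are compared. Fix $\mathcal I\subseteq[n]$ of size $n_1\ge1$. For each $i\in\mathcal I$, fix a *reference set* $\mathcal J_i\subseteq[n]\setminus\{i\}$ of size $n_2\ge1$. These sets are chosen independently of the data. Given an adjacency relation $z\to z'$, define
$$\Sigma_i=\sum_{j\in\mathcal J_i}\mathbf 1\{Z_i\to Z_j\}\,\phi_{\rm couple}(Z_i,Z_j;\theta),\qquad L_i=\phi_{\rm indiv}(Z_i;\theta)+\Delta_i\,\psi(\Sigma_i).$$
Let $\widehat\rho$ be the DRO functional of the uniform distribution on $\mathcal I$. The training loss is
$$\widehat L_{\rm DRO}(\theta)=\widehat\rho\big((L_i)_{i\in\mathcal I}\big).$$
Sample splitting takes $\mathcal J_i=[n]\setminus\mathcal I$. The heuristic approach takes $\mathcal I=[n]$ and $\mathcal J_i=[n]\setminus\{i\}$.

Let $\Sigma(z)$ be the coupling sum of $z$ against $n_2$ fresh draws from $\mathbb P$. The population risk of Hu and Chen is
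$$R_{\rm DRO}(\theta)=\rho_{\mathbb P}(R_{\rm indiv}),\qquad R_{\rm indiv}(z)=\phi_{\rm indiv}(z;\theta)+\delta\,\mathbb E\,\psi(\Sigma(z)).$$

**Example 1 (Cox models).** For a risk score $f$, the negative log partial likelihood (Cox, 1972) has $\phi_{\rm indiv}=0$, $\phi_{\rm couple}=e^{f(x';\theta)-f(x;\theta)}$, and $\psi(s)=\log(1+s)$. Here $z\to z'$ means $y'\ge y$.

**Example 2 (DeepHit).** Let $f(\cdot|x)$ and $S(\cdot|x)$ be the model's mass and survival functions, and let $\beta\in[0,1)$ and $\sigma>0$. The DeepHit loss (Lee et al., 2018) has $\psi(s)=s$ and
$$\phi_{\rm indiv}=-\beta[\delta\log f(y|x)+(1-\delta)\log S(y|x)],\qquad\phi_{\rm couple}=\frac{1-\beta}{n}\,e^{(S(y|x)-S(y|x'))/\sigma}.$$
Adjacency can be either $y'>y$ or $y'\ge y$.

## 3 Theoretical Guarantees for Coupled DRO Losses

### 3.1 A Guarantee With or Without Sample Splitting

Fix $\theta$, and let $\pi(z)=\mathbb P(z\to Z')$. We use the following assumptions.

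- **B1 (loss function).** We have $\phi_{\rm indiv}\in[0,M_0]$ and $\phi_{\rm couple}\in[a,b]$, where $a\ge0$ and $b>0$. The transform is $\psi(s)=s$ or $\psi(s)=\log(1+s)$.
- **B2 (only for the logarithmic transform).** We have $a>0$, and there is $K\ge1$ such that $\mathbb P(\Delta=1,\ \pi(Z)\le t)\le Kt$ for all $t\ge0$.

For the adjacency $y'\ge y$, the last condition holds with $K=1$ for *every* $\mathbb P$. Indeed, $\{y:\mathbb P(Y'\ge y)\le t\}$ is a half-line of probability at most $t$. If risk sets are formed within $K$ strata, the same argument in each stratum gives the condition with that $K$. For the identity transform, the adjacency is arbitrary and we set $K=1$. Define
$$M=M_0+\psi(n_2b),\qquad\kappa=b/a,\qquad N=\min\{n_1,\ n_2/K\}.$$

**Theorem 2.** *Assume B1, and let $\omega\ge1$. For any choice of reference sets, the following holds with probability at least $1-12e^{-\omega}$.*

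*(a) If $\psi(s)=s$, then*
$$|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|\le5\,C_\alpha M\sqrt{\frac\omega N}.$$

*(b) If $\psi(s)=\log(1+s)$ and B2 holds, then*
$$|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|\le C_\alpha\Big(11M+80\sqrt{\kappa(1+M_0)}\Big)\sqrt{\frac\omega N}.$$

The proof is in Appendix A.

For comparison, Hu and Chen (2024, Section 3.3) treat an even split under B1, with $a>0$ and the adjacency $y'\ge y$. They further assume a compact input space in $\mathbb R^d$, a finite time grid with masses at least $\zeta$, and a loss that is $\mathcal L$-Lipschitz in $x$. Their bound is
$$10C^2\Big[\sqrt{2/n}\,\max\Big\{2,\frac C{C-1}\Big\}(\sqrt{2\omega}+1)M+(2\mathcal L+1)M'\Big].$$
Here $M'=(b-a)\sqrt{\omega n/(2\zeta)}$ in case (a), and $M'=4(\kappa-1)\zeta^{-1}\sqrt{\omega/n}$ in case (b). Their failure probability contains $e^{-\omega}$ times the $M'$-covering number of the input space, so their examples require $\omega$ of order $d\log n$. Theorem 2 removes $d$, $\zeta$, $\mathcal L$, one factor of $C$, and the divergence as $C\to1$. For bounded $M_0$, it also replaces $\kappa$ by $\sqrt\kappa$.

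Substituting the constants of Examples 1 and 2 gives the next two results.

**Corollary 3 (Cox models).** *Suppose $|f(\cdot;\theta)|\le B$. For every $\mathbb P$, with probability at least $1-12e^{-\omega}$,*
$$|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|\le C_\alpha\big(11\log(1+n_2e^{2B})+80e^{2B}\big)\sqrt{\frac{\omega}{n_1\wedge n_2}}.$$

**Corollary 4 (DeepHit).** *Suppose the probabilities inside the logarithms of Example 2 are at least $\varrho>0$. With probability at least $1-12e^{-\omega}$,*
$$|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|\le5C_\alpha\Big(\beta\log\frac1\varrho+(1-\beta)e^{1/\sigma}\Big)\sqrt{\frac{\omega}{n_1\wedge n_2}}.$$

In what follows, $\varepsilon(\omega)$ denotes the bound in Theorem 2.

**Corollary 5 (Cross-fitting).** *For an even split, the average of the two one-way losses is within $\varepsilon(\omega)$ of $R_{\rm DRO}(\theta)$ with probability at least $1-24e^{-\omega}$.*

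*Proof.* Apply Theorem 2 to each direction and take a union bound. ∎

**Corollary 6 (Learned parameters).** *Let $\Theta$ be a subset of the unit ball of $\mathbb R^d$ on which the assumptions of Theorem 2 hold with common constants. Suppose that each $L_i$ is $\Lambda$-Lipschitz in $\theta$ for all values of the data. With probability at least $1-12e^{-\omega}$,*
$$\sup_{\theta\in\Theta}|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|\le\varepsilon_*:=\varepsilon\big(\omega+d\log(3N)\big)+\frac{2\Lambda}N,$$
*provided $N\ge1$. On this event, any minimizer $\widehat\theta$ of the training loss satisfies $R_{\rm DRO}(\widehat\theta)\le\inf_\Theta R_{\rm DRO}+2\varepsilon_*$. Moreover, every subpopulation of probability at least $C_\alpha^{-2}$ has mean individual risk at most $\widehat L_{\rm DRO}(\widehat\theta)+\varepsilon_*$ at $\widehat\theta$.*

*Proof.* By (1), both objectives are $\Lambda$-Lipschitz. Take a union bound over a $1/N$-net of $\Theta$ with at most $(3N)^d$ points. The last claim follows from Proposition 1. ∎

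For linear Cox models with inputs in the unit ball, this uniform bound has the same order in $n$ and $d$ as the earlier bound for a single $\theta$.

### 3.2 A Matching Lower Bound

**Theorem 7.** *Fix the constants in B1, the reference size $n_2$, and $\omega\ge1$. Use the adjacency $y'\ge y$. In each case below, there are a loss satisfying B1 and two distributions with the following property. Every estimator of $R_{\rm DRO}(\theta)$ from $n$ observations has, under one of the two distributions, error at least $r$ with probability at least $e^{-\omega}/4$.*

*(a) For either transform, if $n\ge C_\alpha^2\omega$, we can take $r=\frac1{32}C_\alpha M\sqrt{\omega/n}$.*

*(b) For the logarithmic transform, if $a>0$, $b\ge1$, $n_2\ge n/2$, and $n\ge4C_\alpha^2\kappa\omega$, we can take $r=\frac1{96}C_\alpha(M+\sqrt\kappa)\sqrt{\omega/n}$.*

The proof is in Appendix B. Consider an even split or the heuristic approach, in the ranges of Theorem 7. Then Theorem 2(a) is optimal up to a universal constant, jointly in all its parameters. The same holds for Theorem 2(b) whenever $M_0\le1$ or $\kappa\le M$. When $M_0=0$ and $a=b=1$, the hard logarithmic loss is the Cox loss with $f\equiv0$. Hence no estimator can avoid the factor $\log n$ in Corollary 3 uniformly over $\mathbb P$.

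## 4 The Limit of the DRO Cox Loss

For Cox models, $R_{\rm DRO}$ itself diverges with $n_2$, since each event's loss contains a term $\log n_2$. We now determine what remains after centering. Define
$$\ell_\theta(z)=\log\mathbb E\big[\mathbf 1\{Y'\ge y\}e^{f(X';\theta)}\big]-f(x;\theta),\qquad h(p)=p+\sqrt{(C^2-1)p(1-p)}.$$
The ordinary population Cox objective is $\mathbb E[\Delta\ell_\theta]$. When $C^2p>1$, define also
$$\Psi(\theta)=\inf_{\eta\in\mathbb R}\Big\{C\sqrt p\,\sqrt{\mathbb E\big[[\ell_\theta-\eta]_+^2\mid\Delta=1\big]}+\eta\Big\}.$$
This is a DRO risk on the uncensored population, with the reduced constant $C\sqrt p$.

**Theorem 8.** *Consider a Cox model with $|f(\cdot;\theta)|\le B$, and suppose $p>0$. There is a constant $c$, depending only on $(C_\alpha,p,B)$, such that for $1\le\omega\le N/c$ the following holds with probability at least $1-ce^{-\omega}$.*

*(a) If $p>C_\alpha^{-2}$, then*
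$$|\widehat L_{\rm DRO}(\theta)-\log n_2-\Psi(\theta)|\le c\sqrt{\omega/N}.$$
*The same bound holds for $|\widehat L_{\rm DRO}(\theta)-R_{\rm DRO}(\theta)|$.*

*(b) If $p\le C_\alpha^{-2}$, then*
$$\Big|\widehat L_{\rm DRO}(\theta)-h(p)\log n_2-\frac{h(p)}p\,\mathbb E[\Delta\ell_\theta]\Big|\le c\Big(\frac1{\log n_2}+\sqrt{\frac\omega N}\,\log n_2\Big).$$

The proof is in Appendix C. For linear Cox models with inputs and parameters in the unit ball, all the objectives above are Lipschitz in $\theta$. The net argument of Corollary 6 then makes the convergence uniform in $\theta$, for an even split and for the heuristic approach. This has two consequences.

First, the heuristic and split losses differ asymptotically by a constant that does not depend on $\theta$. The constant is $\log2$ in case (a) and $h(p)\log2$ in case (b).

Second, in case (b), minimizers of either loss asymptotically minimize the *ordinary* Cox objective. The worst-case distribution spends its whole budget on raising the proportion of events, and in the limit it weights all events equally. For example, $\alpha=0.5$ gives $C_\alpha^2=3$, so this regime covers all censoring rates of at least $2/3$.

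## 5 Discussion

Coupled DRO survival losses converge at the optimal rate whether or not the sample is split. We close with three open questions.

**The remaining gap.** For the logarithmic transform with both $M_0>1$ and $\kappa>M$, our bounds can differ by a factor of up to $\sqrt{1+M_0}$. Also, the $\sqrt\kappa$ lower bound concerns the full class B1, so the best dependence on $B$ for Cox losses may be smaller than $e^{2B}$.

**Optimal rates for learning.** Theorem 7 concerns estimating the risk at a given $\theta$. We do not claim that Corollary 6 is optimal.

**Heavy censoring.** The bound in Theorem 8(b) decays only like $1/\log n$, so DRO may still matter at practical sample sizes. It would be useful to know which recentering of the Cox loss best preserves the effect of DRO in the limit.

## Appendix A. Proof of Theorem 2

We suppress $\theta$ and define
$$\mu(z)=\mathbb E\,\Sigma(z),\qquad\lambda(z)=n_2\pi(z),\qquad g(z)=\phi_{\rm indiv}(z)+\delta\psi(\mu(z)).$$
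Write $\mu_i,\lambda_i,g_i$ for their values at $Z_i$. Then $\mu\ge a\lambda$, and both $L_i$ and $g_i$ lie in $[0,M]$. Averages over $\mathcal I$ are denoted by $\widehat{\mathbb E}$, and norms of vectors are normalized accordingly. By the triangle inequality,
$$|\widehat L_{\rm DRO}-R_{\rm DRO}|\le\underbrace{|\widehat\rho(L)-\widehat\rho(g)|}_{E_{\rm couple}}+\underbrace{|\widehat\rho(g)-\rho_{\mathbb P}(g)|}_{E_{\rm sample}}+\underbrace{|\rho_{\mathbb P}(g)-\rho_{\mathbb P}(R_{\rm indiv})|}_{E_{\rm Jensen}}.$$
We state the lemmas first and prove them in the subsections that follow. The first is a standard form of the Chernoff bound, which goes back to Okamoto (1959) in the binomial case.

**Lemma 9.** *Let $T$ be a sum of independent variables in $[0,b]$, and let $D=(\sqrt T-\sqrt{\mathbb ET})/\sqrt b$. For $t>0$, each of the events $\{D\ge t\}$ and $\{D\le-t\}$ has probability at most $e^{-t^2}$. Moreover, $\mathbb Ee^{D^2/2}\le3$.*

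Let $\xi_i=|\sqrt{\Sigma_i}-\sqrt{\mu_i}|/\sqrt b$, and let $k_i$ count the $j\in\mathcal J_i$ with $Z_i\to Z_j$. Since $i\notin\mathcal J_i$, the reference points of $i$ are i.i.d. given $Z_i$. Lemma 9 and the multiplicative Chernoff bound give
$$\mathbb E[e^{\xi_i^2/2}\mid Z_i]\le3,\qquad\mathbb P(k_i<\lambda_i/2\mid Z_i)\le e^{-\lambda_i/8}.\tag{2}$$
We never use the joint law of $(\xi_i,k_i)$ across $i$. This is why splitting is unnecessary.

**Lemma 10 (Sampling error).** *For any fixed function $g$ with values in $[0,M]$, with probability at least $1-5e^{-\omega}$,*
$$|\widehat\rho(g)-\rho_{\mathbb P}(g)|\le2.13\,CM\sqrt{\omega/n_1}.$$

**Lemma 11 (Small risk sets are rare).** *Under B2, $\lambda(Z)>0$ almost surely on $\{\Delta=1\}$. For every nonincreasing $H:(0,\infty)\to[0,\infty)$,*
$$\mathbb E[\Delta H(\lambda(Z))]\le\frac1N\int_0^{Np}H(s)\,ds.$$

**Lemma 12 (Jensen gap).** *In case (b), whenever $\lambda=\lambda(z)>0$,*
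$$0\le g(z)-R_{\rm indiv}(z)\le\delta\big[\log(1+2\kappa/\lambda)+e^{-\lambda/8}\log(1+a\lambda/2)\big].\tag{3}$$
*Consequently, $E_{\rm Jensen}\le C(3\sqrt\kappa+2M)/\sqrt N$.*

Applying (1) directly to $E_{\rm couple}$ would cost an extra factor $\sqrt{\log n}$ in the $\kappa$ term. The next lemma avoids this by measuring errors in small losses in $L^1$.

**Lemma 13 (Small losses receive small weights).** *Let $u,v\in\mathbb R^{\mathcal I}$. Suppose that $u_i\wedge v_i\ge\tau$ for at least a fraction $q>0$ of the indices. Then*
$$|\widehat\rho(u)-\widehat\rho(v)|\le C\,\|u\vee\tau-v\vee\tau\|_2+\frac C{\sqrt q}\,\|u-v\|_1.$$

**Lemma 14 (Weighted dependent errors).** *Let $\nu>0$ and $A_i=A(Z_i)$, where $0\le A\le\nu N/\omega$ and $\mathbb EA(Z)\le\nu$. With probability at least $1-2e^{-\omega}$,*
$$\widehat{\mathbb E}[A\xi^2]\le8\nu\omega\qquad\text{and}\qquad\widehat{\mathbb E}[A\xi]\le\nu\sqrt{32\omega}.$$

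**Lemma 15 (Coupling error).** *With probability at least $1-7e^{-\omega}$,*
$$E_{\rm couple}\le C\sqrt{\frac\omega N}\times\begin{cases}2.83M&\text{in case (a)},\\6.7M+76\sqrt{\kappa(1+M_0)}&\text{in case (b)}.\end{cases}$$

In case (a), $E_{\rm Jensen}=0$, and adding the bounds of Lemmas 10 and 15 proves the theorem. In case (b), we also add the bound of Lemma 12 and use $\omega\ge1$. ∎

### A.1 Proof of Lemma 9

Rescale so that $b=1$, and let $s=\mathbb ET$, which we may assume is positive. We have $\mathbb Ee^{tT}\le\exp(s(e^t-1))$ for all real $t$. So the upper tail at $x\ge s$ and the lower tail at $0\le x\le s$ are each at most $\exp(-[x\log(x/s)-x+s])$. Since $\log(x/s)\ge2(1-\sqrt{s/x})$, the bracket is at least $(\sqrt x-\sqrt s)^2$. Finally,
$$\mathbb Ee^{D^2/2}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot2e^{-t}\,dt=3.\qquad∎$$

### A.2 Proof of Lemma 10

Let $F(t)=\mathbb P(g>t)$ and $V(\eta)=\|[g-\eta]_+\|_{L^2(\mathbb P)}$, and let $\widehat F,\widehat V$ be their empirical versions. The error is at most $C\sup_\eta|\widehat V(\eta)-V(\eta)|$.

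For $\eta\ge0$, we have $V(\eta)^2=\int_0^M2[t-\eta]_+F(t)\,dt$, and likewise for $\widehat V$. The triangle inequality in $L^2(2[t-\eta]_+dt)$ gives
$$|\widehat V(\eta)-V(\eta)|\le\Gamma:=\Big(\int_0^M2t\Big(\sqrt{\widehat F(t)}-\sqrt{F(t)}\Big)^2dt\Big)^{1/2}.$$
Apply Jensen's inequality with the density $2t/M^2$, and then Lemma 9 to $n_1\widehat F(t)$. This yields $\mathbb E\exp(n_1\Gamma^2/(2M^2))\le3$. Hence $\Gamma\le M\sqrt{2\omega/n_1}$ except with probability $3e^{-\omega}$.

For $\eta<0$, we have $V(\eta)=(V(0)^2+2|\eta|\,\mathbb Eg+\eta^2)^{1/2}$. This is 1-Lipschitz in each of the nonnegative quantities $V(0)$ and $\mathbb Eg$. So $|\widehat V(\eta)-V(\eta)|\le\Gamma+|\widehat{\mathbb E}g-\mathbb Eg|$. By Hoeffding's inequality, the last term is at most $M\sqrt{\omega/(2n_1)}$ except with probability $2e^{-\omega}$. Finally, $\sqrt2+1/\sqrt2<2.13$. ∎

### A.3 Proof of Lemma 11

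By B2, $\mathbb P(\Delta=1,\lambda\le s)\le p\wedge(s/N)$. Taking $s=0$ gives the first claim. For $t>0$, the set $\{H>t\}$ is an interval with endpoints $0$ and some $s_t\in[0,\infty]$. Therefore
$$\mathbb P(\Delta=1,\ H(\lambda)>t)\le\frac{s_t\wedge Np}N=\frac1N\int_0^{Np}\mathbf 1\{H(s)>t\}\,ds.$$
Integrate over $t$. ∎

### A.4 Proof of Lemma 12

Fix $z$ with $\delta=1$. The lower bound in (3) is Jensen's inequality. For the upper bound, let $\Sigma'=\Sigma\vee(a\lambda/2)$. The event $\Sigma<a\lambda/2$ requires fewer than $\lambda/2$ adjacent points, so
$$\mathbb E\log(1+\Sigma')-\mathbb E\log(1+\Sigma)\le e^{-\lambda/8}\log(1+a\lambda/2).$$
We have $\mathbb E\Sigma'\ge\mu$. Since $\mu\ge a\lambda/2$, we also have $\mathbb E(\mu-\Sigma')^2\le\operatorname{Var}\Sigma\le b\mu$. Hence
$$\mathbb E\frac{1+\mu}{1+\Sigma'}=1+\frac{\mathbb E(\mu-\Sigma')}{1+\mu}+\mathbb E\frac{(\mu-\Sigma')^2}{(1+\mu)(1+\Sigma')}\le1+\frac{2\kappa}\lambda.$$
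By Jensen's inequality, $\log(1+\mu)-\mathbb E\log(1+\Sigma')\le\log(1+2\kappa/\lambda)$. This proves (3).

Next, integration by parts and the substitution $t=\log(1+1/s)$ give
$$\int_0^\infty\log^2(1+1/s)\,ds=2\int_0^\infty\frac{t\,dt}{e^t-1}=2\sum_{k\ge1}k^{-2}<4.\tag{4}$$
By Lemma 11, the first term in (3) has $L^2$ norm at most $\sqrt{8\kappa/N}$. Since $\log(1+a\lambda/2)\le M$, the second has norm at most $2M/\sqrt N$. Now apply (1). ∎

### A.5 Proof of Lemma 13

By symmetry, it suffices to bound $\widehat\rho(u)-\widehat\rho(v)$. Replacing $v$ by $u\wedge v$ can only increase this difference and decrease the claimed bound, and it preserves the hypothesis. So assume $v\le u$.

Let $\mathcal H=\{i:v_i\ge\tau\}$ and $x=u\wedge(v\vee\tau)$. Then $v\le x\le u$ and $u-x=u\vee\tau-v\vee\tau$. By (1), $\widehat\rho(u)-\widehat\rho(x)$ is at most the first term of the bound.

The set of feasible weights is compact and invariant under permutations. By the rearrangement inequality, $\widehat\rho(x)$ is attained at a weight vector $w$ ordered like $x$, with ties broken in favor of $\mathcal H$. Suppose $x_i\ne v_i$. Then $i\notin\mathcal H$, and $x_i\le\tau\le x_j$ for all $j\in\mathcal H$. So $w_i\le w_j$ for all $j\in\mathcal H$, which gives $qw_i^2\le\widehat{\mathbb E}w^2\le C^2$. Thus
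$$\widehat\rho(x)-\widehat\rho(v)\le\widehat{\mathbb E}[w(x-v)]\le Cq^{-1/2}\|u-v\|_1.\qquad∎$$

### A.6 Proof of Lemma 14

The $A_i$ are independent. By Lemma 9, except with probability $e^{-\omega}$,
$$\Big(\sum_{i\in\mathcal I}A_i\Big)^{1/2}\le\sqrt{n_1\nu}+\sqrt{N\nu},$$
so that $\widehat{\mathbb E}A\le4\nu$. By (2) and Markov's inequality, $\widehat{\mathbb E}[Ae^{\xi^2/2}]\le3\nu e^\omega$ except with probability $e^{-\omega}$.

The inequality $t\le e^t-1$ gives $\xi^2\le2(\omega-1)+2e^{\xi^2/2-\omega}$. Therefore
$$\widehat{\mathbb E}[A\xi^2]\le8\nu(\omega-1)+6\nu\le8\nu\omega.$$
The second claim follows from $(\widehat{\mathbb E}[A\xi])^2\le\widehat{\mathbb E}A\cdot\widehat{\mathbb E}[A\xi^2]$. ∎

### A.7 Proof of Lemma 15

**Identity transform.** Since $\Sigma_i,\mu_i\le n_2b$, we have $|\Sigma_i-\mu_i|\le2b\sqrt{n_2}\,\xi_i$. By (2) and Jensen's inequality, $\mathbb E\exp(\widehat{\mathbb E}\xi^2/2)\le3$. So, except with probability $3e^{-\omega}$,
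$$\|\Sigma-\mu\|_2\le2b\sqrt{2n_2\omega}.\tag{5}$$
As $n_2b\le M$, inequality (1) proves case (a).

**Logarithmic transform, few events.** Suppose $Np\le32\omega$. By Lemma 9, $\|\Delta\|_2\le(\sqrt{32}+1)\sqrt{\omega/N}$ except with probability $e^{-\omega}$. Since $|L_i-g_i|\le M\Delta_i$, inequality (1) gives $E_{\rm couple}\le6.7CM\sqrt{\omega/N}$. From now on, suppose $Np>32\omega$.

**Removing very small risk sets.** Define
$$\mathcal B_1=\{i:\Delta_i=1,\ \lambda_i\le8\omega\},\qquad\mathcal B_2=\{i:\Delta_i=1,\ \lambda_i>8\omega,\ k_i<\lambda_i/2\}.$$
The count $|\mathcal B_1|$ is binomial with mean at most $8\omega n_1/N$. By Lemma 9, $|\mathcal B_1|/n_1\le15\omega/N$ except with probability $e^{-\omega}$. By (2) and Lemma 11,
$$\frac{\mathbb E|\mathcal B_2|}{n_1}\le\frac1N\int_0^\infty e^{-(s\vee8\omega)/8}\,ds\le\frac{16\omega e^{-\omega}}N.$$
So $|\mathcal B_2|/n_1\le16\omega/N$ except with probability $e^{-\omega}$. Set $v_i=g_i$ on $\mathcal B_1\cup\mathcal B_2$ and $v_i=L_i$ elsewhere. By (1),
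$$|\widehat\rho(L)-\widehat\rho(v)|\le CM\sqrt{31\omega/N}.\tag{6}$$

**Finding many large losses.** Let
$$\lambda_*=Np/2,\qquad\tau=\log(1+a\lambda_*/2),\qquad\mathcal H=\{i:\Delta_i=1,\ \lambda_i>\lambda_*\}.$$
By B2, $\mathbb E|\mathcal H|\ge n_1p/2>16\omega$. By Lemma 9, $|\mathcal H|\ge\frac9{16}\mathbb E|\mathcal H|\ge n_1p/4$ except with probability $e^{-\omega}$.

Every event outside $\mathcal B_1\cup\mathcal B_2$ has $\Sigma_i\ge a\lambda_i/2$. Hence $g_i\wedge v_i\ge\tau$ on $\mathcal H$, and Lemma 13 applies to $g$ and $v$ with $q=p/4$.

**Bounding the two norms.** Suppose $v_i\ne g_i$. Then $\Delta_i=1$, $\lambda_i>8\omega$, and $\Sigma_i\wedge\mu_i\ge a\lambda_i/2$. The values $v_i$ and $g_i$ are obtained by evaluating
$$t\mapsto\phi_{\rm indiv}(Z_i)+\log(1+t^2)$$
at $\sqrt{\Sigma_i}$ and $\sqrt{\mu_i}$, which are $\sqrt b\,\xi_i$ apart. This map has slope at most $2/\sqrt{1+t^2}$. It exceeds $\tau$ only where $1+t^2\ge e^{\tau-M_0}\ge as_0/2$, with $s_0=\lambda_*e^{-M_0}$. Consequently, for every $i$,
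$$(v_i\vee\tau-g_i\vee\tau)^2\le8\kappa A_i\xi_i^2,\qquad|v_i-g_i|\le\sqrt{8\kappa}\,A_i'\xi_i,$$
where
$$A_i=\frac{\Delta_i}{\lambda_i\vee s_0\vee8\omega},\qquad A_i'=\frac{\Delta_i}{\sqrt{\lambda_i\vee8\omega}}.$$
Lemma 11 gives
$$\mathbb EA_i\le\frac{1+M_0+\log2}N\le\nu:=\frac{2(1+M_0)}N,\qquad\mathbb EA_i'\le\nu':=2\sqrt{\frac pN}.$$
Also $A_i\le\nu N/\omega$, and $A_i'\le\nu'N/\omega$ because $Np>32\omega$. We apply Lemma 14 twice. Except with probability $4e^{-\omega}$,
$$\|v\vee\tau-g\vee\tau\|_2\le\sqrt{128\kappa(1+M_0)\omega/N},\qquad\|v-g\|_1\le32\sqrt{\kappa p\omega/N}.$$
Lemma 13 now yields
$$|\widehat\rho(v)-\widehat\rho(g)|\le(\sqrt{128}+64)\,C\sqrt{\kappa(1+M_0)\omega/N}.$$
Adding (6) proves the claim. The failure probabilities sum to $7e^{-\omega}$. ∎

## Appendix B. Proof of Theorem 7

We begin with the worst-case distribution for the event indicator. The value $h(p)$ is the standard $\chi^2$ worst-case probability. Appendix C also uses the stability bound.

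**Lemma 16.** *Suppose $0<p\le C^{-2}$. Let $\gamma=\sqrt{(C^2-1)/(p(1-p))}$ and $w^*=1+\gamma(\Delta-p)$. Then $w^*\in\mathcal W(\mathbb P)$ and $\mathbb E[w^*\Delta]=h(p)$. Every $w\in\mathcal W(\mathbb P)$ satisfies*
$$\|w-w^*\|_2^2\le2\gamma\big(h(p)-\mathbb E[w\Delta]\big).$$
*In particular, $\rho_{\mathbb P}(\Delta)=h(p)$.*

*Proof.* The condition $p\le C^{-2}$ is equivalent to $\gamma p\le1$, so $w^*\ge0$. Direct computation gives $\mathbb Ew^*=1$, $\|w^*\|_2=C$, and $\mathbb E[w^*\Delta]=h(p)$. Since $\|w\|_2\le\|w^*\|_2$ and $\mathbb E[w^*-w]=0$,
$$\|w-w^*\|_2^2\le2\,\mathbb E[w^*(w^*-w)]=2\gamma\,\mathbb E[\Delta(w^*-w)].\qquad∎$$

We use Le Cam's two-point method, as Duchi and Namkoong (2021) and Li (2026) do for uncoupled losses. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\mathbb Q_0(A)+\mathbb Q_1(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)}$ for every event $A$. Since $\mathrm{KL}\le\chi^2$, it suffices to find $\mathbb P_0,\mathbb P_1$ with $\chi^2(\mathbb P_1\|\mathbb P_0)\le\omega/n$ whose DRO risks differ by at least $2r$.

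**Part (a).** Take $\phi_{\rm indiv}=M_0\delta$ and $\phi_{\rm couple}=b$. Put mass $p$ on $(x,y,\delta)=(0,1,1)$ and the rest on $(0,2,0)$. An event is adjacent to every point, so $R_{\rm indiv}=M\delta$. By Lemma 16, $R_{\rm DRO}=Mh(p)$ for $p\le C^{-2}$.

Let $\epsilon=C\sqrt{\omega/n}\le1$, $p_0=1/(8C^2)$, and $p_1=(1+\epsilon)p_0$. The $\chi^2$ divergence is $\epsilon^2p_0/(1-p_0)\le\omega/n$. For $p\le1/(4C^2)$,
$$h'(p)=1+\frac{\sqrt{C^2-1}\,(1-2p)}{2\sqrt{p(1-p)}}\ge1+\frac{C\sqrt{C^2-1}}2\ge\frac{C^2}2.$$
So the risks differ by at least $M\epsilon/16$, as required.

**Part (b).** If $M\ge\sqrt\kappa/2$, the claim follows from part (a). Otherwise $\kappa>4$, because $M\ge\log(1+n_2)>1$.

Take $x\in\{0,1\}$, $\phi_{\rm indiv}=0$, and $\phi_{\rm couple}(z,z')=a+(b-a)x'$. With $p=C^{-2}$ and $0<q\le p/\kappa$, put masses $1-p$, $p-q$, and $q$ on $(0,1,0)$, $(0,2,1)$, and $(1,2,1)$. Every event has the same risk
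$$J(q)=\mathbb E\log\Big(1+\sum_{j=1}^{n_2}V_j\Big),$$
where the $V_j$ are i.i.d. and equal $0,a,b$ with these three probabilities. The weight $\Delta/p$ is feasible, so $R_{\rm DRO}=J(q)$.

Let $T=\sum_{j<n_2}V_j$. Then $\mathbb ET\le2n_2pa$. Since $n_2\ge2C^2\kappa$, we also have $1+b\le2\kappa a\le n_2pa$. Differentiating the product measure and using Jensen's inequality gives
$$J'(q)=n_2\,\mathbb E\log\frac{1+T+b}{1+T+a}\ge\frac{n_2(b-a)}{1+b+\mathbb ET}\ge\frac{\kappa-1}{3p}\ge\frac\kappa{4p}.$$
Let $\epsilon=C\sqrt{\kappa\omega/n}\le1$, $q_0=p/(2\kappa)$, and $q_1=(1+\epsilon)q_0$. The $\chi^2$ divergence is
$$\epsilon^2q_0^2\Big(\frac1{q_0}+\frac1{p-q_0}\Big)\le2\epsilon^2q_0=\frac\omega n.$$
The risks differ by at least $\epsilon/8$. This exceeds $2r$ because $M<\sqrt\kappa/2$. ∎

## Appendix C. Proof of Theorem 8

Here $a=e^{-2B}\le1$, $b=e^{2B}$, and $K=1$. The constant $c$ depends only on $(C,p,B)$ and may increase from line to line. Let
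$$G=\Delta\log\mu=\Delta(\log n_2+\ell_\theta).$$
Since $|\ell_\theta|\le2B+\log(1/\pi)$ and $\mathbb P(\pi(Z)\le t)\le t$, we have $\|\Delta\ell_\theta\|_2\le D:=2B+\sqrt2$.

Next, $0\le g-G\le\Delta\log(1+1/(a\lambda))$. Because $a\le1$, the last term in (3) is at most $3e^{-\lambda/16}$. Lemma 11, (4), and (1) therefore give
$$|R_{\rm DRO}-\rho_{\mathbb P}(G)|\le c/\sqrt N.\tag{7}$$

**Part (a).** Let $t=(p-C^{-2})/4$ and $q=p-3t$, so that $C\sqrt q>1$. Define
$$U=\log(2bn_2),\qquad\tau=\log(atn_2/2),\qquad\tau_0=\tau-\frac{U-\tau}{C\sqrt q-1}.$$
Then $\tau_0=\log(\epsilon n_2)$ for some $\epsilon>0$ depending only on $(C,p,B)$. Since $n_2\ge N\ge c$, we may assume $\tau_0\ge0$.

We first show that losses can be clipped from below at $\tau_0$. This refines the restriction of $\eta$ in Duchi and Namkoong (2021, Lemma 9). Suppose $u\le U$ and $\mathbb Q(u\ge\tau)\ge q$. For $\eta\le\tau_0$,
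$$C\|[u-\eta]_+\|_2+\eta\ge C\sqrt q\,(\tau-\eta)+\eta\ge U,\tag{8}$$
and $U$ is the value of the left side at $\eta=U$. So the infimum may be restricted to $\eta\ge\tau_0$, both for $u$ and for $u\vee\tau_0$. Hence
$$\rho_{\mathbb Q}(u)=\rho_{\mathbb Q}(u\vee\tau_0).\tag{9}$$

We have $G\le U$. Also $G\ge\tau$ on $\{\Delta=1,\pi>t\}$, which has probability at least $p-t$. So (9) applies to $G$. The bound (8) also holds with $\Delta[G-\eta]_+$ in place of $[G-\eta]_+$, and these two functions agree for $\eta\ge\tau_0\ge0$. Thus
$$\rho_{\mathbb P}(G)=\inf_\eta\{C\|\Delta[G-\eta]_+\|_2+\eta\}=\log n_2+\Psi(\theta).\tag{10}$$

We now check that (9) applies to the vector $L$, which satisfies $L_i\le U$. By Hoeffding's inequality, at least a fraction $p-2t$ of the indices have $\Delta_i=1$ and $\pi(Z_i)>t$, except with probability $e^{-2n_1t^2}$. By (2) and Markov's inequality, at most a fraction $t$ of the indices have $\pi(Z_i)>t$ and $k_i<\lambda_i/2$, except with probability $t^{-1}e^{-tn_2/8}$. Both probabilities are at most $ce^{-\omega}$ when $\omega\le N/c$. Outside these events, $L_i\ge\tau$ for at least a fraction $q$ of the indices.

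It remains to compare the clipped losses. The map $s\mapsto\log(s\vee\epsilon n_2)$ is $(\epsilon n_2)^{-1}$-Lipschitz, so
$$|L_i\vee\tau_0-G(Z_i)\vee\tau_0|\le\frac{1+|\Sigma_i-\mu_i|}{\epsilon n_2}.$$
Inequality (5) does not depend on the transform. It shows that this difference has $L^2$ norm at most $c\sqrt{\omega/N}$, except with probability $3e^{-\omega}$. The function $(G\vee\tau_0)-\tau_0$ takes values in $[0,\log(2b/\epsilon)]$, so Lemma 10 applies to it with a constant in place of $M$. By (1) and (9),
$$|\widehat\rho(L)-\rho_{\mathbb P}(G)|\le c\sqrt{\omega/N}.$$
Combining this with (10) and (7) proves both claims.

**Part (b).** For $w\in\mathcal W(\mathbb P)$, let $s=h(p)-\mathbb E[w\Delta]\ge0$. By Lemma 16 and the Cauchy–Schwarz inequality,
$$\mathbb E[wG]-\mathbb E[w^*G]\le-s\log n_2+D\sqrt{2\gamma s}\le\frac{\gamma D^2}{2\log n_2}.$$
Since $w^*$ is feasible, $0\le\rho_{\mathbb P}(G)-\mathbb E[w^*G]\le c/\log n_2$. On $\{\Delta=1\}$ we have $w^*=h(p)/p$, so
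$$\mathbb E[w^*G]=h(p)\log n_2+\frac{h(p)}p\,\mathbb E[\Delta\ell_\theta].$$
Combining this with (7) and Corollary 3 completes the proof. ∎
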